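# The Maximal Convergence Rate of Fixed-Gain Boundary Observers for the Quasilinear Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boundary observer for the linear heat equation can be made arbitrarily fast by raising its gains. We determine how much of this freedom survives when the diffusivity depends on the state. We consider the one-dimensional quasilinear heat equation with a known heat source, and all observers made of a copy of the plant and fixed-gain injection of the boundary output error. For every smooth nonconstant diffusivity, the rate that such an observer can guarantee is bounded. Moreover, every gain that makes the nominal linear design fast enough is linearly unstable at some steady state. Arbitrarily small time-independent sources suffice for both effects. For diffusivities $a(1+\varepsilon b(z))$, with $b$ nonconstant and $b,b'$ bounded, the best rate as $\varepsilon\to0$ is
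$$(1+o(1))\,a\Big(\frac{2\pi}{\pi-2\ln2}\Big)^2\ln^2\frac1\varepsilon .$$
We construct a gain that achieves this rate for initial errors of any size, along every trajectory that is bounded together with two spatial derivatives. In the same limit, we obtain the exact, non-monotonic relation between the gain of the backstepping observer and its guaranteed rate.

## 1 Introduction

In plasmas, porous media and phase-change materials, diffusion depends on the local state, while sensors are usually confined to the boundary. The usual estimator is a copy of the model, corrected by the output error through fixed gains. For constant diffusivity, backstepping provides gains for any prescribed convergence rate [3].

Belhadjoudja and Morris [1] applied these gains to the quasilinear heat equation. They proved local exponential convergence when the diffusivity is close enough to a constant, and noted that known inputs can be included. Their certified rate first rises and then falls as the gain grows. Their simulations left open whether this deterioration is real. In [2], they obtained global $L^1$ convergence with a different correction term, at a certified rate below $\frac{\pi^2}{4}\inf\alpha$, where $\alpha$ is the diffusivity.

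The loss of tunability could come from the Lyapunov analysis, from backstepping, or from the fixed-gain structure itself. Finite-dimensional theory suggests that the structure is not responsible. Indeed, conservative finite-difference models with diffusivity between two positive constants have the triangular form of Gauthier and Kupka [7], for which constant gains give any rate, globally. For the heat equation, rate $\lambda$ can be obtained with overshoot $\exp(C\sqrt\lambda)$ [4, 5]. Such bounds give sufficient conditions for robustness, but do not exclude better gains. Karafyllis and Krstic [6] showed that boundary feedback cannot assign the gain from a distributed disturbance arbitrarily. That obstruction concerns additive and nonlocal perturbations, rather than a local diffusivity.

This article shows that the structure is responsible, and computes the limit that it imposes. The governing constant is
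$$\gamma:=\frac12-\frac{\ln2}{\pi}\approx0.2794 .$$
Up to polynomial factors, the largest relative diffusivity mismatch compatible with rate $\lambda$ is $\exp(-\gamma\sqrt{\lambda/a})$. Theorem 1 shows that no fixed gain does better, even locally and at steady states. Theorem 2 gives a gain that attains this level globally, under the trajectory bounds of [1]. Theorem 3 deduces the optimal rate, and Theorem 4 treats backstepping. The negative results use nonconstant steady states, and hence a nonzero, though arbitrarily small, source.

The proofs combine a conservation law, valid for all gains, with a necessary and a sufficient condition for robustness. The conservation law is in the spirit of the Poisson integral constraints of Freudenberg and Looze [8]. The necessary condition treats real uncertainty through omitted values of analytic functions, as Tannenbaum did for gain margins [9], and uses Zalcman's rescaling argument [10]. The optimal gain comes from a spectral factorization of Kalman type [11], with a suitably optimized spatial weight.

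## 2 Notation

For functions on $[0,1]$, we denote by $|\cdot|_\infty$, $|\cdot|_{L^2}$, $|\cdot|_{H^1}$ and $|\cdot|_{C^r}$ the usual norms. The supremum over space and time is $\|\cdot\|_\infty$. Unless stated otherwise, for $s\in\mathbb C$ we write
$$s=\mu^2,\qquad \mu=m+in,\qquad m\ge0,$$
so that $|s|=2m^2-\operatorname{Re}s$. The letters $C,c$ denote positive constants that may change from line to line. They do not depend on the gains unless we say so.

## 3 System Description

We consider
$$\Sigma:\quad z_t=(\alpha(z)z_x)_x+f(x,t),\qquad z_x(0,t)=z_x(1,t)=0,$$
with output $y(t):=z(1,t)$. Here $\alpha\in C^\infty(\mathbb R;\mathbb R_{>0})$ and the source $f$ is known. A *trajectory* is a forward-complete classical solution, in the Hölder class of [1, Definition 1].

The negative results require only that the equation be nonlinear.

**Assumption 1.** There is $z_*\in\mathbb R$ with $\alpha'(z_*)\ne0$.

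Fix any integer $r\ge2$ and any $\rho>0$. Let $X$ be the space of smooth real functions $\eta$ on $[0,1]$ with $\eta'(0)=\eta(1)=\eta'(1)=0$, equipped with the $C^r$ norm. Set
$$\mathcal S:=\{z_*+\zeta:\ \zeta\in X,\ |\zeta|_{C^r}\le\rho\}.$$
Each $z\in\mathcal S$ is a steady state of $\Sigma$ for the source $f=-(\alpha(z)z')'$, which tends to zero with $\rho$. By the inverse function theorem, there is $\underline\delta\in(0,1]$ such that every $\eta\in X$ with $|\eta|_{C^r}\le\underline\delta$ has the form
$$\eta=\alpha(z_*)/\alpha(z)-1,\qquad z\in\mathcal S. \tag{1}$$

The positive results use a design diffusivity $a>0$ and the following bounds.

**Assumption 2.** The numbers $\bar\delta:=\sup_{\mathbb R}|\alpha/a-1|$ and $L:=\sup_{\mathbb R}|\alpha'|/a$ are finite, and the trajectory satisfies
$$\|z\|_\infty\le M,\qquad\|z_x\|_\infty\le M',\qquad\|z_{xx}\|_\infty\le M''.$$

## 4 Observer Design

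We use the observer structure of [1]:
$$\hat\Sigma:\quad\begin{cases}\hat z_t=(\alpha(\hat z)\hat z_x)_x+f+p_1(x)(y-\hat y),\\ \hat z_x(0,t)=0,\qquad \hat z_x(1,t)=p_{10}(y-\hat y),\end{cases}$$
where $\hat y:=\hat z(1,\cdot)$. The gains are arbitrary: $p_1$ is a real Hölder continuous function and $p_{10}\in\mathbb R$. Initial data are of class $C^{2+\beta}$ and compatible with the boundary conditions. As in [1], local existence, and continuation while the max norm stays bounded, follow from [12, Chapter V].

Let $e:=z-\hat z$, $e_o:=e(\cdot,0)$ and $v:=\int_{\hat z}^z\alpha(u)\,du$. Then
$$e_t=v_{xx}-p_1e(1),\qquad v_x(0)=0,\qquad v_x(1)=-\alpha(\hat y)p_{10}e(1). \tag{2}$$

**Definition 1.** The observer *has rate* $\lambda\ge0$ along $z$ if there is $C_z$ such that, for all sufficiently small $|e_o|_{H^1}$, it is forward complete and
$$|e(\cdot,t)|_\infty\le C_z\,\mathrm e^{-\lambda t}|e_o|_{H^1}\qquad\forall t\ge0.$$
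It has rate $\lambda$ *globally* if this holds for all $e_o$, with $|e_o|_\infty$ on the right. The constant and the neighborhood may depend on $z$ and on the gains.

A change of time unit divides $\alpha$, $f$, $p_1$ and $\lambda$ by the same number and leaves $p_{10}$ unchanged. In lemmas, propositions and proofs, we therefore set the reference diffusivity to $1$. This reference is $\alpha(z_*)$ for the negative results and $a$ for the positive ones.

Let $\varphi_\eta$ solve $\varphi''=s(1+\eta)\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=0$. Define
$$\Lambda(\psi):=\psi'(1)+p_{10}\psi(1)+\int_0^1p_1\psi\,dx,\qquad \Delta_\eta(s):=\Lambda(\varphi_\eta).$$
Since $\varphi_0=\cosh\mu x$, the nominal characteristic function is
$$\Delta(s):=\Delta_0(s)=\mu\sinh\mu+p_{10}\cosh\mu+\int_0^1p_1(x)\cosh\mu x\,dx. \tag{3}$$
It is entire of order $1/2$ and real on the real axis. In any half-plane $\operatorname{Re}s\ge-\lambda$, it is asymptotic to $\mu\,\mathrm e^\mu/2$ at infinity.

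**Lemma 1.** Let $z\in\mathcal S$ and let $\eta$ be given by (1). The eigenvalues of the linearized error dynamics at $z$ are the zeros of $\Delta_\eta$. If the observer has rate $\lambda$ along $z$, none of them satisfies $\operatorname{Re}s>-\lambda$.

*Proof.* After linearization $v=\alpha(z)e$, and the eigenvalue problem reads
$$v''-s(1+\eta)v=p_1v(1),\qquad v'(1)=-p_{10}v(1),\qquad v'(0)=0.$$
The first two equations determine $v$ from $v(1)$. Green's formula then gives $v'(0)=-\Delta_\eta(s)v(1)$, which proves the first claim.

Suppose that $\Delta_\eta(s)=0$ with $\operatorname{Re}s>-\lambda$. By (2), $I:=\int_0^1e\varphi_\eta\,dx$ satisfies $\dot I=sI+O(|e|_\infty^2)$. If the observer has rate $\lambda$, integrating $(\mathrm e^{-st}I)'$ over $[0,\infty)$ gives $I(0)=O(|e_o|_{H^1}^2)$. This fails for small multiples of any $\psi\in C_c^\infty(0,1)$ with $\int\psi\varphi_\eta\neq0$. ∎

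The backstepping gains of [1, 3] are $p_{10}=\sigma/(2a)$ and $p_1(x)=-a\,p_u(x,1)$, where
$$p(x,u):=-\frac\sigma a\,u\,\frac{I_1\big(\sqrt{\sigma(u^2-x^2)/a}\big)}{\sqrt{\sigma(u^2-x^2)/a}}$$
and $I_1$ is the modified Bessel function. For $a=1$, this kernel satisfies $p_{uu}-p_{xx}=\sigma p$, $p(u,u)=-\sigma u/2$ and $p_x(0,u)=0$. Hence $Y(u):=\cosh\mu u-\int_0^up(x,u)\cosh\mu x\,dx$ solves $Y''=(s+\sigma)Y$ with $Y(0)=1$ and $Y'(0)=0$. Since $\Delta(s)=Y'(1)$,
$$\Delta(s)=\sqrt{s+\sigma}\,\sinh\sqrt{s+\sigma}. \tag{4}$$

## 5 Main Results

Our main objective is to identify the best rate over all gains (Theorem 3). The analysis compares the values of $|\Delta|$ at points that have the same $m=\operatorname{Re}\sqrt s$. A fast nominal design forces some of these values to be exponentially far apart, whereas robustness forces them to be close.

We begin with the first fact. In Lemma 2 and Proposition 1, $m$ ranges over $\mathbb R$. Let
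$$\mathcal D:=\{m+in:\ n^2<1+m^2\},\qquad d\varpi(m):=\frac{dm}{\pi(1+m^2)}.$$
The map $\zeta=1+\mu^2$ sends $\mathcal D$ onto the right half-plane. For an even continuous $\Psi$ of at most linear growth, set
$$\mathcal H\Psi(\mu):=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}\zeta}{|\zeta-i\tau|^2}\,\Psi\big(\operatorname{Re}\sqrt{i\tau-1}\big)\,d\tau,\qquad P\Psi:=\mathcal H\Psi|_{\mathbb R}.$$
Thus $\mathcal H\Psi$ is harmonic in $\mathcal D$, with boundary values $\Psi(m)$.

**Lemma 2.**

(i) If $\Psi-k|\cdot|\in L^1(\varpi)$, then $\int(P\Psi-\Psi)\,d\varpi=\gamma k$.

(ii) If $\Psi$ is convex and $\Psi-|\cdot|$ is bounded, the same is true of $P\Psi$, and
$$\Psi(m)\le\mathcal H\Psi(m+in)\le P\Psi(m)\qquad\text{on }\mathcal D.$$

*Proof.* (i) Write $\tau=2u\sqrt{1+u^2}$, so that $\operatorname{Re}\sqrt{i\tau-1}=|u|$ and $\sqrt{1-i\tau}=\sqrt{1+u^2}-iu$. Averaging the kernel of $P$ against $\varpi$ gives
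$$\frac{d\tau}{\pi^2}\int_{\mathbb R}\frac{dm}{(1+m^2)^2+\tau^2}=\frac{\operatorname{Im}(1-i\tau)^{-1/2}}{\pi\tau}\,d\tau=\frac{du}{\pi(1+u^2)}.$$
So $P$ preserves $\varpi$-integrals of integrable functions, and it remains to treat $\Psi=|\cdot|$. We have
$$\mathcal H|\cdot|(\mu)=|m|+\frac1\pi\int_0^1\ln\left|\frac{\mu^2+2-u^2}{\mu^2+u^2}\right|du. \tag{5}$$
Indeed, the integral term is bounded on $\mathcal D$ and vanishes on $\partial\mathcal D$. Its Laplacian is $-2$ times length measure on $(-i,i)$, which cancels the Laplacian of $|m|$. Using $\int\ln(m^2+h^2)\,d\varpi=2\ln(1+h)$ for $h\ge0$, we obtain
$$\int(P|\cdot|-|\cdot|)\,d\varpi=\frac2\pi\int_0^1\ln\frac{1+\sqrt{2-u^2}}{1+u}\,du=\frac2\pi\Big[\big(\tfrac32\ln2+\tfrac\pi4-1\big)-(2\ln2-1)\Big]=\gamma .$$

(ii) By (5), $U(m,n):=\mathcal H\Psi(m+in)-\Psi(m)$ is bounded. It is superharmonic and vanishes on $\partial\mathcal D$, so $U\ge0$.

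For $n_0>0$, the function $U(m,n_0-n)-U(m,n)$ is bounded and harmonic on $\mathcal D\cap\{n>n_0/2\}$, and nonnegative on the boundary. It is therefore nonnegative. Taking $n=n_0$ gives $U(m,n_0)\le U(m,0)$. As $U$ is even in $n$, the upper bound follows. This bound implies $\partial_n^2\mathcal H\Psi\le0$ on the real axis, so $(P\Psi)''\ge0$ by harmonicity. ∎

**Proposition 1 (conservation law).** Let $k>0$ and $s_m:=k^2(m+i\sqrt{1+m^2})^2$, so that $\operatorname{Re}s_m=-k^2$. For all gains such that $\Delta$ has no zero in $\operatorname{Re}s\ge-k^2$,
$$\int_{\mathbb R}\ln\left|\frac{\Delta(k^2m^2)}{\Delta(s_m)}\right|d\varpi(m)=\gamma k. \tag{6}$$

*Proof.* The function $\ln|\Delta|$ is harmonic and $O(1+|s|^{1/2})$ on the half-plane. Hence it equals the Poisson integral of its boundary values. With $\Psi(m):=\ln|\Delta(s_m)|$, this gives $\ln|\Delta(k^2m^2)|=P\Psi(m)$. Since $\Psi(m)=k|m|+O(\ln(2+|m|))$, Lemma 2(i) applies. ∎

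We next bound the integrand of (6) in terms of the mismatch. The difficulty is that the perturbations are real, and that the bound must not depend on the size of the gains. The following lemma deals with both points.

**Lemma 3.** There are absolute constants $\kappa\in(0,1/2]$ and $C$ with the following property. Let $A$ be holomorphic on the disc $|s-s_0|<d$, with values in the bounded real-linear maps from a real normed space to $\mathbb C$. Suppose that, for each $\|\eta\|\le1$, there is a holomorphic function $F_\eta$ without zeros on the disc such that
$$|F_\eta(s)-1-A(s)\eta|\le\kappa\|A(s)\|\,\|\eta\|^2. \tag{7}$$
Then $\|A'(s_0)\|\le C(1+\|A(s_0)\|)/d$.

*Proof.* Take $s_0=0$ and $d=1$. If the claim fails, there are examples $A_j$ with $\kappa=1/j$ and $h_j(0)\ge j$, where $h_j:=\|A_j'\|/(1+\|A_j\|)$.

Let $s_j$ maximize $(\frac12-|s|)h_j(s)$ on $|s|\le\frac12$, and pass to the variable $\zeta=h_j(s_j)(s-s_j)$. In this variable, $\|A_j'\|/(1+\|A_j\|)$ equals $1$ at the origin and is at most $2$ for $|\zeta|\le j/4$. With $N_j:=1+\|A_j(0)\|$, it follows that $\|A_j(\zeta)\|\le N_j\mathrm e^{2|\zeta|}$ there.

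Choose a unit vector $\eta_j$ with $|A_j'(0)\eta_j|\ge N_j/2$. A subsequence of $A_j\eta_j/N_j$ converges locally uniformly to a nonconstant entire function $h$. By (7), the functions $F_{\pm\eta_j/N_j}$ converge to $1\pm h$. By Hurwitz's theorem, $h$ omits $1$ and $-1$. This contradicts Picard's theorem. ∎

**Proposition 2 (necessary condition).** Let $\lambda\ge0$. Suppose that $\Delta_\eta$ has no zero in $\operatorname{Re}s>-\lambda$ whenever $\eta\in X$ and $|\eta|_{C^r}\le\underline\delta$. Set
$$\mathcal U:=\{\operatorname{Re}s>-\lambda\}\setminus(-\infty,0],\qquad R(s):=2+|s|+\operatorname{dist}(s,\partial\mathcal U)^{-1}.$$
Then, for $s\in\mathcal U$, $\tilde s\in\mathbb C$ and $\tilde m:=\operatorname{Re}\sqrt{\tilde s}$,
$$|\Delta(\tilde s)|\le\underline\delta^{-1}\big(R(s)+|\tilde s|\big)^C\,\mathrm e^{(\tilde m-m)_+}\,|\Delta(s)|, \tag{8}$$
where $C$ depends only on $r$.

*Proof.* Fix $s$ and write $R=R(s)$. By symmetry, we may assume $\operatorname{Im}s\ge0$.

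*Step 1: expansion in $\eta$.* The estimates of this step hold at all points of $\mathcal U$ where $R(\cdot)\le CR$. At such points, $m\ge R^{-C}$. We have $|\varphi_0|^2=\sinh^2mx+\cos^2nx$. Distinguishing $|n|x\le1$ from $|n|x>1$ gives
$$|\varphi_0(x)|\ge R^{-C}\mathrm e^{mx},\qquad\text{hence}\qquad|\mathrm e^{mx}/\varphi_0|_{C^r}\le R^C. \tag{9}$$
For $\chi\in X+iX$, define
$$T\chi(x):=\int_0^x\mu\sinh\big(\mu(x-u)\big)\chi(u)\varphi_0(u)\,du,\qquad A\chi:=\Lambda(T\chi)/\Delta .$$
Then $\varphi_\eta-\varphi_0=T(\eta\varphi_\eta/\varphi_0)$. Apply Grönwall's inequality to $\mathrm e^{-mx}(\varphi_\eta-\varphi_0)$, and bound its derivatives by means of the differential equation. With (9), this gives $|\varphi_\eta/\varphi_0-1|_{C^r}\le R^C|\eta|_{C^r}$ for $|\eta|_{C^r}\le R^{-C}$. Moreover,
$$\Delta_\eta/\Delta-1-A\eta=A\big(\eta(\varphi_\eta/\varphi_0-1)\big),$$
and the argument of $A$ on the right belongs to $X+iX$. Consequently, $F_\eta:=\Delta_\eta/\Delta$ satisfies (7) for the norm $\|\eta\|:=\underline\delta^{-1}R^{C_1}|\eta|_{C^r}$, provided $C_1=C_1(r)$ is large enough.

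*Step 2: bound on $A$.* At a real point, $F_\eta$ is real, nonzero and continuous in $\eta$ on the unit ball. It is therefore positive, and (7) gives $\|A\|\le2$.

Join $s$ to the real axis by the segment $s+(1+i)t$, $0\le t\le2R$, followed by a vertical segment. The distance to $\partial\mathcal U$ is at least $c(t+1/R)$ on the first segment and at least $R$ on the second. Apply Lemma 3 along this path, on discs whose radius is half that distance. It shows that $\ln(1+\|A\|)$ varies by at most $C\ln R$. Thus
$$|A(s)\chi|\le\underline\delta^{-1}R^C|\chi|_{C^r}\qquad\forall\chi\in X+iX. \tag{10}$$

*Step 3: two auxiliary points.* Let $\mathcal I$ be the horizontal segment from $s-1/(2R)$ to $s-1/(4R)$. By Hadamard's theorem, $\Delta$ is a product of linear factors, all vanishing in $\operatorname{Re}s\le-\lambda$. Hence $|\Delta|\le|\Delta(s)|$ on $\mathcal I$.

The function $w(s):=\mu\tanh\mu$ satisfies $2sw'=w+s-w^2$, and so
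$$2sw''+(1+2w)w'=1 .$$
By (9), $w$ and its first three derivatives are bounded by $R^C$ on $\mathcal I$. Replacing $w'$ and $w''$ by finite differences of step $h\le1/(8R)$ gives $1\le R^C(h^{-2}\operatorname{osc}_{\mathcal I}w+h)$. Choosing $h$ to be a large negative power of $R$, we find $s_1,s_2\in\mathcal I$ with $|w(s_1)-w(s_2)|\ge R^{-C}$.

*Step 4: conclusion.* Let
$$\psi(x):=\cosh(\sqrt{\tilde s}\,x)-\sum_{j=1}^2c_j\cosh(\sqrt{s_j}\,x),$$
with $c_1,c_2$ chosen so that $\psi''-s\psi$ and its derivative vanish at $x=1$. The matrix of this linear system has columns $(s_j-s)\cosh\sqrt{s_j}\,(1,w(s_j))^\top$. By Step 3 and (9), the system is solvable, with $|c_j|\le(R+|\tilde s|)^C\mathrm e^{\tilde m-m}$.

Then $\chi:=(\psi''-s\psi)/(s\varphi_0)$ belongs to $X+iX$, and
$$|\chi|_{C^r}\le(R+|\tilde s|)^C\mathrm e^{(\tilde m-m)_+}.$$
Applying $\Lambda$ to the identity $\psi=\psi(0)\varphi_0+T\chi$ yields
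$$\Delta(\tilde s)=c_1\Delta(s_1)+c_2\Delta(s_2)+\big(\psi(0)+A(s)\chi\big)\Delta(s).$$
Now (8) follows from Step 3 and (10). ∎

We can now state the limitation shared by all fixed gains.

**Theorem 1.** Let Assumption 1 hold, and set $a_*:=\alpha(z_*)$ and $\ell:=2+\ln(1/\underline\delta)$. There is $C$, depending only on $r$, such that the following hold for all gains $(p_1,p_{10})$.

(i) If the observer has rate $\lambda$ along every steady state in $\mathcal S$, then
$$\gamma\sqrt{\lambda/a_*}\le\ell+C\ln\ell .$$

(ii) Suppose that all eigenvalues of the linearized error dynamics at the constant state $z_*$ have real part at most $-Ca_*\ell^2$. Then, at some $z\in\mathcal S$, there is an eigenvalue with positive real part.

*Proof.* (i) We may assume $\lambda\ge2$. Put $k^2=\lambda-1$. By Lemma 1, Propositions 1 and 2 apply. Take $s=s_m$ and $\tilde s=k^2m^2$ in (8). Their square roots have equal real parts, so the integrand of (6) is at most
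$$\ell+C\ln\big(k(2+|m|+|m|^{-1})\big).$$
Integration gives $\gamma k\le\ell+C\ln(2k)$, which implies the claim.

(ii) Suppose that the zeros of $\Delta$ lie in $\operatorname{Re}s\le-k^2$, with $k\ge\ell$, and that no $z\in\mathcal S$ has an eigenvalue with positive real part. We show that $k\le C\ell$. Note that (8) holds with $\lambda=0$.

On $|\arg\mu|\le\pi/4$, let $F(\mu):=\log(\Delta(\mu^2)/\Delta(0))$. This function is real on the real axis, is $O(|\mu|^2)$ at zero, and equals $\mu+O(\ln|\mu|)$ at infinity. Let $\vartheta:=1+i/2$. By Cauchy's theorem, as $N\to\infty$,
$$\int_0^N\frac{F(\vartheta m)}{m^2}\,dm=\vartheta\Big(\int_0^N\frac{F(m)}{m^2}\,dm+\log\vartheta+o(1)\Big).$$
Hence $G(m):=\operatorname{Re}(F(m)-F(\vartheta m))$ satisfies
$$\int_0^\infty\frac{G(m)}{m^2}\,dm=-\operatorname{Re}(\vartheta\log\vartheta)>\frac1{10}. \tag{11}$$

By (8), $G(m)\le\ell+C\ln(2+m)$ for $m\ge1$. By (8) with $s=1$, the harmonic function $\ln|\Delta/\Delta(1)|$ is at most $Ck$ on the disc of radius $k^2$ about the origin. Harnack's inequality bounds its gradient by $C/k$ on the disc of radius $k^2/2$. So $G(m)\le Cm^2/k$ for $m\le k/2$.

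Splitting (11) at $m=\theta k$, where $1/k\le\theta\le1/2$, gives
$$\frac1{10}\le C\theta+\frac{\ell+C\ln k}{\theta k}.$$
Fixing $\theta$ small, we conclude that $k\le C\ell$. ∎

**Remark 1.** All states in $\mathcal S$ have the same output. Theorem 1 therefore also covers correction terms that are smooth functions of $(y,\hat y)$ vanishing for $y=\hat y$. Indeed, these differ from fixed-gain terms by $O(|e|_\infty^2)$, which does not affect Lemma 1. This includes gains scheduled on the measured temperature.

We turn to sufficient conditions. Call $\phi:[0,1]\to\mathbb R$ a *$K$-weight* if it is convex, nondecreasing and $K$-Lipschitz, with $\phi(1)=0$. Set
$$|g|_\pm:=|\mathrm e^{\pm\phi}g|_{L^2},\qquad \Xi_\phi(s):=(1+|\mu|)\mathrm e^m+\max_{x\in[0,1]}\mathrm e^{mx-\phi(x)}.$$

**Proposition 3 (sufficient condition).** Let Assumption 2 hold. Let $K\ge2$, $\Gamma\ge1$, $\lambda\ge0$ and $p_{10}\ge0$. Let $\phi$ be a $K$-weight such that
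$$\sqrt\lambda+LM'+p_{10}+|p_1|_+\le K,\qquad \Xi_\phi\le\Gamma|\Delta|\ \text{ on }\operatorname{Re}s\ge-\lambda. \tag{12}$$
There is an absolute constant $C$ such that, if $\bar\delta\,\Gamma K^C\le1$, the observer has rate $\lambda$ globally.

*Proof.* We may assume $\bar\delta\le1/2$.

*Step 1: adjoint resolvent.* For $\operatorname{Re}s\ge-\lambda$, let $\xi$ solve $s\xi-\xi''=g$ with $\xi'(0)=0$ and $\Lambda(\xi)=0$. Since $\Delta(s)\ne0$, this solution is unique and holomorphic in $s$. We claim that
$$(1+|s|)|\xi|_-+|\xi(1)|\le CK^3\Gamma|g|_-. \tag{13}$$

Define a kernel $G(x,u)$ as follows, with $\phi'$ defined almost everywhere.

- If $m\ge\phi'(x)+1$, let $G$ be the Neumann Green function of $s-\partial^2$. Then $|G|\le C|\mu|^{-1}\mathrm e^{-m|x-u|}$.
- Otherwise, let $G:=-\mu^{-1}\sinh(\mu(u-x)_+)$.

The function $\zeta(u):=\int_0^1G(x,u)g(x)\,dx$ solves $s\zeta-\zeta''=g$ with $\zeta'(0)=0$. Therefore
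$$\xi=\zeta-\Lambda(\zeta)\varphi_0/\Delta(s).$$
Convexity gives $\phi(x)-\phi(u)\le\phi'(x)(x-u)$. In both cases, it follows that $|G(x,u)|\le C\mathrm e^{\phi(u)-\phi(x)}$ and $|G_u(x,1)|\le C\mathrm e^{-\phi(x)}$. Hence $|\Lambda(\zeta)|\le CK|g|_-$, and (12) yields $|\xi|_-+|\xi(1)|\le CK\Gamma|g|_-$. This proves (13) for $m\le2K$, where $|s|\le9K^2$.

For $m\ge2K$, only the first case occurs, and $|s|\le3m^2$. Schur's test gives $|\zeta|_-\le C|g|_-/|s|$. Also $|\Lambda(\zeta)|\le CK|g|_-/|\mu|$ and $|\varphi_0|_-\le\mathrm e^m\le\Gamma|\Delta|/|\mu|$. This completes the proof of (13).

*Step 2: finite times.* The error satisfies
$$e_t=\alpha(\hat z)e_{xx}+\alpha'(\hat z)(z_x+\hat z_x)e_x+(\alpha(z)-\alpha(\hat z))z_{xx}+(\alpha'(z)-\alpha'(\hat z))z_x^2-p_1e(1),$$
with $e_x(0)=0$ and $e_x(1)=-p_{10}e(1)$. By Assumption 2, the last three terms are bounded by $C_z|e|_\infty$, whatever the size of $e$. The maximum principle gives
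$$|e(\cdot,t)|_\infty\le\mathrm e^{C_z(t-t')}|e(\cdot,t')|_\infty,\qquad t\ge t'. \tag{14}$$
In particular, the observer is forward complete.

*Step 3: energy estimate.* Fix $T>0$. In Steps 3 and 4, $\|\cdot\|$ denotes the norm of $L^2((0,T),\mathrm e^{2\lambda t}dt)$, with values measured by $|\cdot|_+$ or by the absolute value. We have
$$|v_x-\alpha(\hat z)e_x|\le K|e|,\qquad e(1)^2\le CK|e|_+^2+2|e|_+|e_x|_+ .$$
Multiplying (2) by $\mathrm e^{2\phi}e$ and using Young's inequality, we obtain $\frac d{dt}|e|_+^2+\frac12|e_x|_+^2\le CK^2|e|_+^2$. Consequently,
$$\|e_x\|+\|e(1)\|\le CK\big(|e_o|_++\|e\|\big). \tag{15}$$

*Step 4: small gain.* Put $d:=v-e$, $d_1:=d(1,\cdot)$ and $d_2:=v(1)-\alpha(\hat y)e(1)$. Then $|d|\le\bar\delta|e|$ and $|d_1|+|d_2|\le3\bar\delta|e(1)|$. Let $\mathcal L$ be the Laplace transform over $[0,T]$. Testing (2) with $\xi$ gives
$$\int_0^1(\mathcal Lv)g\,dx=\int_0^1\big(e_o-\mathrm e^{-sT}e(\cdot,T)+s\mathcal Ld+p_1\mathcal Ld_1\big)\xi\,dx+p_{10}\,\xi(1)\,\mathcal Ld_2 .$$
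By (13) and duality, each term on the right defines an $L^2$-valued function in the Hardy space of $\operatorname{Re}s>-\lambda$. The term containing $\mathrm e^{-sT}$ is the transform of a function that vanishes on $(0,T)$. Plancherel's theorem therefore gives
$$\tfrac12\|e\|\le\|v\|\le K^C\Gamma\big(|e_o|_++\bar\delta\|e\|+\bar\delta\|e(1)\|\big).$$
By (15) and the smallness assumption, the terms in $\|e\|$ can be absorbed. Letting $T\to\infty$, we find
$$\int_0^\infty\mathrm e^{2\lambda t}|e|_{H^1}^2\,dt\le C_z|e_o|_{L^2}^2 .$$
For $t\ge1$, (14) and Agmon's inequality give $|e(\cdot,t)|_\infty^2\le C_z\int_{t-1}^t|e|_{H^1}^2$. Together with (14) on $[0,1]$, this proves the result. ∎

The next proposition constructs a gain for which (12) holds at the level permitted by the conservation law.

**Proposition 4 (optimal gain).** For every large $k\in\pi(\mathbb N+\frac12)$, there are a smooth gain $p_1$ and a $k^C$-weight $\phi$ such that, with $p_{10}=0$,
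$$|p_1|_+\le k^C,\qquad\Xi_\phi\le k^C\mathrm e^{\gamma k}|\Delta|\ \text{ on }\operatorname{Re}s\ge-k^2.$$
The constant $C$ is absolute.

*Proof.* *Step 1: a preliminary weight.* Let $\Psi_j:=P^j|\cdot|$. By Lemma 2, these functions are even, convex and $1$-Lipschitz, and they increase with $j$. Put $N:=\lceil k\rceil$ and $h:=\Psi_N(0)$. Then $(h-|m|)_+\le\Psi_N-\Psi_0\le h$, so
$$N\gamma=\int(\Psi_N-\Psi_0)\,d\varpi\ge h-C\ln(2+h).$$
Thus $h\le N\gamma+C\ln k$. The function $\Psi:=(1+\frac1k)\frac1N\sum_{j=0}^{N-1}\Psi_j$ therefore satisfies
$$k(P\Psi-\Psi)\le\gamma k+C\ln k,\qquad\Psi(m)\ge(1+\tfrac1k)|m|,\qquad\Psi(0)\le Ck. \tag{16}$$
Define
$$\psi(m):=k\Psi(m/k)+c_0,\qquad\phi_0(x):=\max_{m\ge0}\,\big(mx-\psi(m)\big),$$
with $c_0\in\mathbb R$ chosen so that $\phi_0(1)=0$. By (16), for $x\in[0,1]$ the maximum is attained at some $m\le K_0:=Ck^3$. So $\phi_0$ is a $K_0$-weight. Put $K_1:=K_0^2$.

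*Step 2: factorization.* Let $\Omega:=\{\operatorname{Re}s>-k^2\}$ and $s^*:=-2k^2-s$. Set
$$D(s):=\mu\sinh\mu,\qquad V(s):=\big(D(s),\ \mathrm e^{-\phi_0(x)}\cosh\mu x\big)\in\mathbb C\oplus L^2 .$$
We have
$$\|V\|\le(1+|\mu|)\mathrm e^{\psi(m)},\qquad\|V\|\le(1+|\mu|)\mathrm e^{\max(m,K_0)}. \tag{17}$$
Since $k\in\pi(\mathbb N+\frac12)$, we have $|D|\ge c|\mu|\mathrm e^m$ on $\partial\Omega$. Let $W(\tau):=\ln(\|V\|/|D|)$, evaluated at $s=-k^2+i\tau$. This function is smooth and even. It satisfies $0\le W\le CK_0$, and $W\le C|s|^{-3/2}$ when $m\ge2K_0$. Hence $\int W\,d\tau\le CK_0^3$. On $\Omega$, define
$$Q(s):=D(s)\prod_{0\le j<k/\pi}\frac{s+2k^2-\pi^2j^2}{s+\pi^2j^2}\ \exp\Big(\frac1\pi\int_{\mathbb R}\frac{W(\tau)\,d\tau}{s+k^2-i\tau}\Big).$$
This function is continuous and has no zero on $\overline\Omega$. It is real on the real axis, and $|Q|=\|V\|$ on $\partial\Omega$. The bounds on $W$ give, on $\overline\Omega$,
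$$|Q|\le C|D|\ \text{ if }|s|\ge K_1^2,\qquad\Big|\frac DQ-1\Big|\le\frac{CK_0^3}{\operatorname{Re}s}\ \text{ if }\operatorname{Re}s\ge K_1^2. \tag{18}$$
Since $V/Q$ is bounded and holomorphic, the maximum principle gives $|Q|\ge\|V\|$ on $\overline\Omega$.

On $\partial\Omega$ we have $s^*=\bar s$, and therefore
$$Q(s)Q(s^*)=D(s)D(s^*)+\int_0^1\mathrm e^{-2\phi_0}\cosh(\sqrt s\,x)\cosh(\sqrt{s^*}\,x)\,dx. \tag{19}$$
We use (19) to define $Q$ outside $\Omega$. By Morera's theorem, $Q$ is entire. By the Cauchy–Schwarz inequality, $|Q|\le\|V\|$ outside $\Omega$.

*Step 3: bounds on vertical lines.* In $\Omega$, $\ln|Q|$ is the Poisson integral of $\ln\|V\|$. By (17),
$$\ln|Q(s)|\le k\,\mathcal H\Psi(\mu/k)+c_0+\ln\big(C|s+2k^2|\big).$$
Apply Lemma 2(ii) and (16) inside $\Omega$, and (17) outside. This gives the first of the bounds below, and (17)–(18) give the second. For $|n|\le4K_1$,
$$|Q|\le k^C\mathrm e^{\gamma k+\psi(m)}\ \text{ if }m\le K_0,\qquad|Q|\le k^C\mathrm e^{K_1}\ \text{ if }m=K_1. \tag{20}$$
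The same bounds hold for $D$, since $m\le\psi(m)$.

If $m\le K_1$ and $|n|\ge4K_1$, then $\operatorname{Re}s^*\ge n^2/2$ and $m^*:=\operatorname{Re}\sqrt{s^*}\ge2K_0$. The integral in (19) is then at most $\mathrm e^{m+m^*}$ in modulus, while $|Q(s^*)|\ge|D(s^*)|\ge c|n|\mathrm e^{m^*}$. Dividing (19) by $Q(s^*)$ and using (18), we obtain
$$|Q(s)-D(s)|\le CK_0^3\,\mathrm e^m/|n|. \tag{21}$$

*Step 4: the gain.* By (17), (18) and (21), $Q-D$ is an even entire function of $\mu$, of exponential type at most $1$, and square integrable on the imaginary axis. By the Paley–Wiener theorem,
$$Q-D=\int_0^1p_1(x)\cosh\mu x\,dx$$
for some real $p_1\in L^2$. For this gain, $\Delta=Q$. Plancherel's theorem on vertical lines, with (20) and (21), gives
$$|p_1\mathrm e^{mx-\psi(m)}|_{L^2}\le k^C\mathrm e^{\gamma k}\quad(0\le m\le K_0),\qquad|p_1\mathrm e^{-K_1(1-x)}|_{L^2}\le k^C .$$
Now $\mathrm e^{\phi_0(x)}\le C\sum_{0\le j\le K_0}\mathrm e^{jx-\psi(j)}$. Hence the $K_1$-weight
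$$\phi(x):=\max\{\phi_0(x)-\gamma k,\ -K_1(1-x)\}$$
satisfies $|p_1|_+\le k^C$.

We next check that $\Xi_{\phi_0}\le k^C\|V\|$ on $\overline\Omega$. For $m\ge K_0$, this follows from $\Xi_{\phi_0}\le C|D|$. For $m\le K_0$, we have $|\mu|\le CK_0$ and $|\cosh\mu x|\ge\frac12\mathrm e^{mx}|\cos nx|$. Integrate over an interval of length $1/K_0$ in $[0,1]$ that contains a maximizer of $mx-\phi_0(x)$. On such an interval $\int\cos^2nx\,dx\ge cK_0^{-3}$, and the inequality follows. Consequently,
$$\Xi_\phi\le\mathrm e^{\gamma k}\,\Xi_{\phi_0}\le k^C\mathrm e^{\gamma k}|Q|\qquad\text{on }\overline\Omega .$$

Finally, a change of $p_1$ of $L^2$ norm $\theta$ changes $\Delta$ by at most $\theta\,\Xi_\phi$. We may thus replace $p_1$ by a sufficiently close smooth function. ∎

**Theorem 2.** There is an absolute constant $C$ with the following property. For all $a,\lambda>0$, there is a smooth gain $p_1$, with $p_{10}=0$, such that the observer has rate $\lambda$ globally whenever Assumption 2 holds with
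$$\bar\delta\le\big(2+\lambda/a+LM'\big)^{-C}\exp\big(-\gamma\sqrt{\lambda/a}\big).$$
The gain depends only on $a$ and $\lambda$.

*Proof.* Take the smallest $k\ge\sqrt\lambda$ allowed in Proposition 4, so that $k\le\sqrt\lambda+C$. Apply Proposition 3 with $K=k^C+LM'$ and $\Gamma=k^C\mathrm e^{\gamma k}$. ∎

To compare the two bounds, consider the family
$$\alpha_\varepsilon=a(1+\varepsilon b),\qquad b\in C^\infty(\mathbb R),\quad|b|\le1,\quad\sup|b'|<\infty,\quad b'(z_*)\ne0. \tag{22}$$
Let $\mathcal Z$ be any set of trajectories that contains $\mathcal S$ and satisfies the bounds of Assumption 2 with fixed $M,M',M''$. We can finally establish the main result.

**Theorem 3.** For the diffusivity (22), let $\lambda^*(\varepsilon)$ be the supremum of the rates that a single pair $(p_1,p_{10})$ achieves along all trajectories in $\mathcal Z$. Then, as $\varepsilon\to0$,
$$\sqrt{\frac{\lambda^*(\varepsilon)}a}=\frac{2\pi}{\pi-2\ln2}\,\ln\frac1\varepsilon+O\Big(\ln\ln\frac1\varepsilon\Big).$$
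The same formula holds if global convergence is required.

*Proof.* Equation (1) reads
$$b(z)-b(z_*)=-\frac{1+\varepsilon b(z_*)}{\varepsilon}\,\frac{\eta}{1+\eta},$$
so we can take $\underline\delta=c\varepsilon$, with $c$ independent of $\varepsilon$. Also $a_*=a(1+O(\varepsilon))$, $\bar\delta\le\varepsilon$ and $L=O(\varepsilon)$. Theorem 1(i) gives the upper bound, already for local convergence. Theorem 2 gives the lower bound, with global convergence. ∎

The same two conditions determine the performance of backstepping. For $0\le\lambda<\sigma$, define
$$g(\sigma,\lambda):=\sup_{\operatorname{Re}s\ge-\lambda}\Big(\sqrt{m^2+\sigma}-\operatorname{Re}\sqrt{s+\sigma}\Big).$$
This function is homogeneous of degree $1/2$.

**Theorem 4.** Consider the backstepping gains with parameters $(\sigma,a)$.

(i) Let Assumption 1 hold and fix any $a>0$. For every sufficiently large $\sigma$, the linearized error dynamics at some $z\in\mathcal S$ have an eigenvalue with positive real part.

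(ii) Let $\alpha$ be given by (22). Fix $0\le\bar\lambda<\bar\sigma$, and put $\sigma=a\bar\sigma\ln^2(1/\varepsilon)$ and $\lambda=a\bar\lambda\ln^2(1/\varepsilon)$. For all sufficiently small $\varepsilon$:

- if $g(\bar\sigma,\bar\lambda)<1$, the observer has rate $\lambda$ globally along every trajectory in $\mathcal Z$;
- if $g(\bar\sigma,\bar\lambda)>1$, some $z\in\mathcal S$ has an eigenvalue with real part larger than $-\lambda$, so rate $\lambda$ fails even locally.

*Proof.* We start with the first case of (ii), in units where $a=1$. For small $\varepsilon$, we have $\sigma\ge\lambda+1$. Use the $\sigma$-weight
$$\phi(x):=\max\big\{-\sqrt{\sigma(1-x^2)},\ -\sigma(1-x)\big\}.$$
It exceeds $-\sqrt{\sigma(1-x^2)}$ by at most $1/2$. The series of $I_1$ gives $|p_1|\le3\sigma^2\exp\sqrt{\sigma(1-x^2)}$, so $|p_1|_+\le C\sigma^2$. Moreover, $mx-\phi(x)\le\sqrt{m^2+\sigma}$. By (4), condition (12) holds with $K=C\sigma^2+LM'$ and
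$$\Gamma=C\sqrt\sigma\,\mathrm e^{g(\sigma,\lambda)}=C\sqrt\sigma\,\varepsilon^{-g(\bar\sigma,\bar\lambda)}.$$
If $g(\bar\sigma,\bar\lambda)<1$, then $\varepsilon\Gamma K^C\to0$, and Proposition 3 applies.

For the other claims, put $\theta:=a/a_*$ and write $\sigma/a=\bar\sigma N^2$, with $N\to\infty$. In units where $a_*=1$, (3) and (4) give
$$\Delta(s)=(1-\theta)\Big(\mu\sinh\mu+\frac{\bar\sigma N^2}2\cosh\mu\Big)+\theta\sqrt{s+\bar\sigma N^2}\,\sinh\sqrt{s+\bar\sigma N^2}.$$
Fix $s_0$ with $m_0:=\operatorname{Re}\sqrt{s_0}>0$. Since $\operatorname{Re}\sqrt{s_0+\bar\sigma}\ge m_0$,
$$\ln\left|\frac{\Delta(N^2m_0^2)}{\Delta(N^2s_0)}\right|\ge N\Big(\sqrt{m_0^2+\bar\sigma}-\operatorname{Re}\sqrt{s_0+\bar\sigma}\Big)-O(\ln N). \tag{23}$$

For (i), take $\bar\sigma=1$ and $s_0=(1+i/2)^2$, which makes the bracket positive. If there were no eigenvalue with positive real part, (8) would bound the left side of (23) by $O(\ln N)$. This is a contradiction for large $N$.

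For the second case of (ii), take $N=\ln(1/\varepsilon)$. By continuity, we can choose $s_0$ with $\operatorname{Re}s_0>-\bar\lambda$ and $m_0>0$ for which the bracket exceeds $1$. If the claimed eigenvalue did not exist, (8) would bound the left side of (23) by $N+O(\ln N)$. This is again a contradiction. ∎

## 6 Example

Take $\alpha(z)=a(1+\varepsilon\tanh z)$, and measure gains and rates in units of $a\ln^2(1/\varepsilon)$. Since $g(\bar\sigma,\bar\lambda)\le\sqrt{\bar\sigma}$, backstepping retains every rate $\bar\lambda<\bar\sigma$ when $\bar\sigma<1$. At the other end, $g(\bar\sigma,0)=\sqrt{\bar\sigma}\,g(1,0)$, so stability is lost when $\bar\sigma>g(1,0)^{-2}$.

The table gives the limiting threshold $\sup\{\bar\lambda<\bar\sigma:\ g(\bar\sigma,\bar\lambda)\le1\}$. The entries are rounded numerical evaluations of $g$ and are not used in any proof.

| Gain $\bar\sigma$ | 1 | 4 | 9 | 16 | 25 | 35 | 49.4 |
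|---|---|---|---|---|---|---|---|
| Rate $\bar\lambda$ | 1 | 3 | 5 | 7 | 8.2 | 6.9 | 0 |

Thus, once known sources are admitted, a rise and fall of the rate like the one certified in [1] is a property of the observer itself. In the same units, the gain of Proposition 4 reaches $\gamma^{-2}\approx12.8$, and no fixed gain does better.

## 7 Conclusion and Research Perspectives

We have shown that a nonconstant diffusivity limits the rate of every fixed-gain boundary observer, and that tuning the nominal design far beyond this limit causes instability. For weak nonlinearities, we computed the limit with its exact leading constant and attained it globally. To leading order, local convergence at steady states and global convergence along time-varying trajectories allow the same rate.

Several questions remain. Our obstruction uses steady states maintained by a source, so it says nothing about the case $f=0$ simulated in [1]. It does not cover dynamic correction terms, or gains that depend on the interior values of $\hat z$, such as those of an extended Kalman filter. It would also be of interest to find the geometric quantity that replaces the length of the interval in two and three dimensions.
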